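# THE π/4 THRESHOLD FOR EXACT QUANTIZED MINIMIZATION OF SHARP QUASI-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when noisy quasi-subgradients, evaluated only at quantized points, lead efficiently to an exact minimizer. The objective is quasi-convex, is Hölder of order $p$ with modulus $L$, and has a unique minimizer that is sharp of order $p$ with modulus $\eta$. The noise level is $R$. The answer depends on the angle $\theta=\arccos(\eta/L)^{1/p}+\arcsin R$. If $\theta<\pi/4$, a method with one projection per iteration converges linearly on every closed feasible set, at a dimension-free rate, and it reaches the exact minimizer on a lattice. If the optimal value is known, the rate $\sin2\theta$ is attained. In high dimension this rate is exactly optimal among deterministic methods that access the feasible set by projections. If $\theta>\pi/4$ and $\eta<L$, every randomized method needs exponentially many queries on a lattice box, even with function values. Finally, for every $\theta<\pi/2$, the worst-case query complexity without function values over finite feasible sets $S$ equals, up to a factor $O(\ln|S|)$, the largest size of a spherical code with minimal angle $\pi-2\theta$.

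**Keywords.** Quasi-subgradient method; Quantization; Sharp minima; Noise; Oracle complexity; Spherical codes.

**2020 Mathematics Subject Classification.** 90C26, 90C10, 90C60, 52C17.

## 1. INTRODUCTION

Many problems in economics, signal processing and learning take the form

$$\min\ f(x)\quad\text{s.t.}\quad x\in S,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, and $S\subseteq\mathbb R^n$ is nonempty and closed. The basic first-order algorithm for (1.1) is the projected quasi-subgradient method

$$x_{k+1}\in\mathbb P_S(x_k-v_k\tilde g_k),\tag{1.2}$$

where $\tilde g_k$ differs from a unit quasi-subgradient at $x_k$ by a noise of norm at most $R$; see [10, 11, 12]. Suppose that $f$ satisfies a Hölder condition with modulus $L$ and a sharpness condition with modulus $\eta$, both of order $p$. Then $-\tilde g_k$ points towards the minimizer up to the angle

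$$\theta:=\arccos(\eta/L)^{1/p}+\arcsin R.\tag{1.3}$$

For convex $S$, the argument of Shor [19] and Goffin [9] gives linear convergence whenever $\theta<\pi/2$. This is the low-noise condition $R<(\eta/L)^{1/p}$ of Hu, Yang and Sim [11].

When iterates must be stored or transmitted with finite precision [17], the feasible set becomes

$$S=X\cap\Lambda,\qquad\Lambda:=\Delta\mathbb Z^n,\tag{1.4}$$

with $X$ closed and convex. Yu and Hu [22] proposed a quantized approximate quasi-subgradient method (QAQSGM) for this problem, and they bounded its asymptotic error under sharpness. Their tolerance is at least $L(2\sqrt n\Delta)^p$ for every stepsize, although the minimizer is itself a lattice point. This raises the question studied here: *when can the tolerance be removed, and at what cost?*

Two lines of work bear on this question. Without sharpness, convex and quasi-convex minimization over lattice points needs exponentially many oracle calls [2, 3, 5]. On the other hand, projected gradient methods converge on nonconvex sets for well-conditioned smooth objectives [1, 4, 13, 15], and local linear rates are known for sharp weakly convex objectives [8]. For an arbitrary closed set, the standard argument allows the projection to double the distance to the solution. Applied to (1.2), it requires $2\sin\theta<1$, that is, $\theta<\pi/6$. Beyond $\pi/6$ the QAQSGM can indeed cycle for all stepsizes (Remark 4.1).

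We show that the true threshold is $\pi/4$. For $p=1$ and $R=0$, it corresponds to the condition number $L/\eta=\sqrt2$. Under the Hölder and sharpness conditions, and for a unique minimizer, we prove the following.

(i) If $\theta<\pi/4$, a method that uses no function values converges linearly on every closed set. On (1.4) it reaches the exact minimizer in $O((\pi/4-\theta)^{-2}\ln(2D/\Delta))$ iterations, where $D\ge\Delta$ bounds the initial distance (Theorem 3.1).

(ii) If moreover the optimal value is known, the error after $N$ iterations is at most $D\sin^N2\theta$ (Theorem 3.2). When $R=0$, uniqueness is not needed here. No deterministic method that accesses $S$ by projections does better if $n\ge2N+2$ (Theorem 4.1).

(iii) For every $\theta<\pi/2$, the worst-case number of queries without function values on finite sets $S$ lies between $A$ and $2A\ln|S|+1$. Here $A$ is the largest size of a spherical code in $\mathbb R^n$ with minimal angle $\pi-2\theta$ (Theorem 4.2). For $p=1$, $R=0$ and $L/\eta=2$, it is the kissing number.

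(iv) If $\theta>\pi/4$, $\eta<L$ and $X\supseteq[0,\Delta]^n$, then every randomized method with lattice queries needs exponentially many of them to come within distance $\sqrt n\Delta/2$ of the minimizer. This holds even with function values (Theorem 4.3).

Thus a tolerance of order $(\sqrt n\Delta)^p$, as in [22], is unavoidable at subexponential cost above the threshold, and it disappears below the threshold.

Our methods keep an unquantized shadow sequence, as in quantization-aware training [7, 21]. Their stepsizes descend from [9, 16, 19]. The main new ingredient is Lemma 3.1, which turns an angle $\theta$ at the quantized point into an angle $\theta+\pi/4$ at the shadow point.

Section 2 collects notation and preliminary facts. Section 3 presents the methods and their convergence analysis. Section 4 contains the complexity results.

## 2. NOTATIONS AND PRELIMINARY RESULTS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb S$ for the unit sphere, and $t_+:=\max\{t,0\}$. The angle $\angle(u,v)\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality. The set of points of $S$ nearest to $z$ is $\mathbb P_S(z)$. The optimal value of (1.1) is $f_*$, and its solution set $X^*$ is assumed nonempty.

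**Definition 2.1** ([12]). *The quasi-subdifferential of $f$ at $x$ is*

$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

It contains a unit vector, because strict sublevel sets of $f$ are open and convex. Fix $p>0$, $0<\eta\le L$ and $0\le R<1$. The first three assumptions below are in force throughout.

**Assumption 1.** *$f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.*

**Assumption 2.** *$f(x)-f_*\ge\eta\operatorname{dist}^p(x,X^*)$ for all $x\in S$.*

**Assumption 3.** *A query at $x$ returns a vector $\tilde g$ with $\|\tilde g-g\|\le R$ for some $g\in\partial^*f(x)\cap\mathbb S$. The noise is otherwise arbitrary.*

**Assumption 4.** *$X^*=\{x^*\}$ is a singleton.*

Put

$$\kappa:=(\eta/L)^{1/p},\qquad\theta_0:=\arccos\kappa,\qquad\alpha:=\arcsin R,$$

so that $\theta=\theta_0+\alpha$. For $x\in S$, put

$$\delta(x):=\big((f(x)-f_*)/\eta\big)^{1/p}\ge\operatorname{dist}(x,X^*).$$

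The next lemma combines the argument of [12, Lemma 6] with the noise bound.

**Lemma 2.1.** *Let $\theta<\pi/2$ and $x\in S\setminus X^*$, and let $e:=\tilde g/\|\tilde g\|$ be the normalized answer at $x$. Then*

$$\langle e,x-y\rangle\ge\delta(x)\cos\theta\tag{2.1}$$

*for every $y\in\mathbb P_{X^*}(x)$, and for every $y\in X^*$ if $R=0$. In particular, $\angle(e,x-x^*)\le\theta$ under Assumption 4.*

*Proof.* Write $\delta=\delta(x)$, and let $y\in X^*$ and $0\le t<\kappa\delta$. Assumption 1 gives $f(y+tg)\le f_*+Lt^p<f(x)$, so $\langle g,y+tg-x\rangle\le0$. Hence $\langle g,x-y\rangle\ge\delta\cos\theta_0$, which settles the case $R=0$.

If $y\in\mathbb P_{X^*}(x)$, then $\|x-y\|\le\delta$. The component of $x-y$ orthogonal to $g$ therefore has norm at most $\delta\sin\theta_0$. Since $\beta:=\angle(e,g)\le\alpha$, we obtain

$$\langle e,x-y\rangle\ge\delta\cos\theta_0\cos\beta-\delta\sin\theta_0\sin\beta\ge\delta\cos\theta.\qquad\blacksquare$$

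**Remark 2.1.** For (1.4), the generalized weak sharp minima condition of [22], with exponents in $[p,q]$, implies Assumption 2 with modulus $\eta\min\{1,\Delta^{q-p}\}$, because distinct lattice points are at least $\Delta$ apart. That condition is imposed on all of $X$. It makes $X^*=\{x\in X:f(x)\le f_*\}$ a convex subset of $\Lambda$, so it also implies Assumption 4.

Let $A(n,\varphi)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise angles at least $\varphi$. We use two classical results.

**Lemma 2.2** (Rankin [18]; see [6, Chapter 1] for the third case). *The number $A=A(n,\pi-2\theta)$ satisfies*

$$\begin{cases}A=\min\{n+1,\lfloor1+1/\cos2\theta\rfloor\},&0\le\theta<\pi/4,\\ A=2n,&\theta=\pi/4,\\ (\sin2\theta)^{-(n-1)}\le A\le(1+1/\cos\theta)^n,&\pi/4<\theta<\pi/2.\end{cases}$$

**Lemma 2.3** (Turán [20]). *A graph on $m$ vertices with no clique of size $A+1$ has at most $(1-1/A)m^2/2$ edges.*

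## 3. QUANTIZED QUASI-SUBGRADIENT METHODS WITH A SHADOW SEQUENCE

In this section $\theta<\pi/4$ and $\gamma:=\pi/4-\theta$. We are given $z_0\in\mathbb R^n$ and $D\ge\operatorname{dist}(z_0,X^*)$. Both methods update a shadow point $z_k\in\mathbb R^n$ and query only its quantization $x_k\in\mathbb P_S(z_k)$. Ties may be broken arbitrarily. If $S$ is a lattice box, the projection consists of rounding and clipping, and an iteration takes $O(n)$ arithmetic operations.

### 3.1. Convergence Analysis without Function Values.

We first define a correction of the direction. Let $z,x\in\mathbb R^n$ and $e\in\mathbb S$. If $z=x$, set $U(z,x,e):=e$. Otherwise put

$$h:=\frac{x-z}{\|x-z\|},\qquad\beta:=\angle(e,h),\qquad\chi:=\min\{\beta,\pi/4,\pi-\beta\}.$$

Then $U(z,x,e)$ is obtained by rotating $e$ away from $h$ through the angle $\chi$. Explicitly, if $e=\cos\beta\,h+\sin\beta\,h'$ with $h'\in\mathbb S$ orthogonal to $h$, then

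$$U(z,x,e):=\cos(\beta+\chi)\,h+\sin(\beta+\chi)\,h'.$$

For $\beta\in\{0,\pi\}$, this means $U(z,x,e)=e$.

> **Rotated quasi-subgradient method (RQSGM).** Put $D_k:=D\cos^k\gamma$. For $k=0,1,\dots$, choose $x_k\in\mathbb P_S(z_k)$, obtain the normalized answer $e_k$ at $x_k$, and set
> $$z_{k+1}:=z_k-D_k\sin\gamma\;U(z_k,x_k,e_k).$$

**Lemma 3.1.** *Let $x\ne x^*$, $\|x-z\|\le\|x^*-z\|$ and $\angle(e,x-x^*)\le\theta\le\pi/4$. Then $u:=U(z,x,e)$ satisfies*

$$\angle(u,z-x^*)\le\theta+\pi/4.$$

*Proof.* The case $z=x$ is clear. Otherwise write $x-x^*=t\omega$ and $x-z=\rho h$, with $t,\rho>0$ and $\omega,h\in\mathbb S$. Then $z-x^*=t\omega-\rho h$, and the hypothesis $\|t\omega-\rho h\|\ge\rho$ becomes

$$t\ge2\rho\langle\omega,h\rangle.\tag{3.1}$$

Let $\mathcal K:=\{v:\langle u,v\rangle\ge\cos(\theta+\pi/4)\|v\|\}$. This cone is convex, since $\theta+\pi/4\le\pi/2$. It contains $\omega$, since $\angle(u,\omega)\le\chi+\theta$. We must show that it contains $t\omega-\rho h$.

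*Case 1: $\beta\ge\pi/2-\theta$.* Then $\beta\ge\pi/4$, and

$$\angle(u,-h)=\pi-\beta-\chi=(3\pi/4-\beta)_+\le\theta+\pi/4.$$

Thus $-h\in\mathcal K$, and hence $t\omega-\rho h\in\mathcal K$.

*Case 2: $\beta<\pi/2-\theta$.* For $b\in\mathbb S$, let $T_b:=2bb^\top-I$ be the reflection in the line $\mathbb Rb$. We have

$$t\omega-\rho h=\rho\,T_\omega h+\big(t-2\rho\langle\omega,h\rangle\big)\omega.$$

By (3.1), it suffices to prove that $T_\omega h\in\mathcal K$.

Let $b$ be the unit bisector of $h$ and $u$. Then $h=T_bu$ and $\angle(b,e)=(\beta-\chi)/2$. The map $T_\omega T_b$ rotates a plane containing $\omega$ and $b$ through the angle $2\angle(\omega,b)$, and it fixes the orthogonal complement of that plane. Consequently

$$\angle(T_\omega h,u)=\angle(T_\omega T_bu,u)\le2\angle(\omega,b)\le2\theta+\beta-\chi.$$

Here $\beta-\chi=(\beta-\pi/4)_+\le\pi/4-\theta$, so $T_\omega h\in\mathcal K$. ∎

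**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and $\theta<\pi/4$. Let $\{z_k\}$ and $\{x_k\}$ be generated by the RQSGM. For every $k$, either $x_j=x^*$ for some $j<k$, or*

$$\|z_k-x^*\|\le D\cos^k\gamma\quad\text{and}\quad\|x_k-x^*\|\le2D\cos^k\gamma.$$

*If $S\subseteq\Lambda$ and $D\ge\Delta$, then $x_k=x^*$ for some $k\le2\gamma^{-2}\ln(2D/\Delta)+1$.*

*Proof.* Suppose that $t:=\|z_k-x^*\|\le D_k$ and $x_k\ne x^*$. Since $x^*\in S$, we have $\|x_k-z_k\|\le t$. Lemmas 2.1 and 3.1 give

$$\langle U(z_k,x_k,e_k),z_k-x^*\rangle\ge t\sin\gamma.$$

Hence

$$\|z_{k+1}-x^*\|^2\le t^2-2tD_k\sin^2\gamma+D_k^2\sin^2\gamma.$$

The right side is convex in $t$. It equals $D_k^2\cos^2\gamma$ at $t=D_k$, and it equals $D_k^2\sin^2\gamma\le D_k^2\cos^2\gamma$ at $t=0$. The bound on $z_k$ follows by induction. The bound on $x_k$ follows from $\|x_k-z_k\|\le\|x^*-z_k\|$.

Finally, $\cos\gamma\le\exp(-\gamma^2/2)$, so $D_k<\Delta/2$ once $k>2\gamma^{-2}\ln(2D/\Delta)$. If $S\subseteq\Lambda$ and $\|z_k-x^*\|<\Delta/2$, then $\mathbb P_S(z_k)=\{x^*\}$. ∎

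As in [22], the guarantee concerns the best iterate. The theorem also covers the $\varepsilon$-quasi-subgradients used there, for which $f(y)<f(x)$ in Definition 2.1 is replaced by $f(y)<f(x)-\varepsilon$. Indeed, on a lattice,

$$f(x)-f_*-\varepsilon\ge(\eta-\varepsilon\Delta^{-p})\|x-x^*\|^p\qquad(x\in S,\ x\ne x^*).$$

If $\varepsilon<\eta\Delta^p$, the angle bound of Lemma 2.1 therefore holds with $\eta$ replaced by $\eta-\varepsilon\Delta^{-p}$ in (1.3).

### 3.2. Convergence Analysis for a Known Optimal Value.

If $f_*$ is known, then $\delta(x_k)$ can be computed. It decides whether the next step starts from the quantized point or from the shadow point.

> **Switching quasi-subgradient method (SQSGM).** Put $D_k:=D\sin^k2\theta$. For $k=0,1,\dots$, choose $x_k\in\mathbb P_S(z_k)$, obtain $\delta_k:=\delta(x_k)$ and the normalized answer $e_k$ at $x_k$, and set
> $$z_{k+1}:=\begin{cases}x_k-\delta_k\cos\theta\;e_k,&\text{if }\delta_k\le2D_k\cos\theta,\\ z_k-D_k\cos2\theta\;e_k,&\text{otherwise.}\end{cases}$$

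**Theorem 3.2.** *Suppose that Assumptions 1–3 hold, that $\theta<\pi/4$, and that either Assumption 4 holds or $R=0$. Then the SQSGM satisfies*

$$\operatorname{dist}(z_k,X^*)\le D\sin^k2\theta\quad\text{for all }k.$$

*If $S\subseteq\Lambda$ and $D\ge\Delta$, then $x_k\in X^*$ for all $k>\frac12\gamma^{-2}\ln(2D/\Delta)$.*

*Proof.* Assume that $\operatorname{dist}(z_k,X^*)\le D_k$. If $\delta_k=0$, then $z_{k+1}=x_k\in X^*$. So let $\delta_k>0$.

*Case 1: $\delta_k\le2D_k\cos\theta$.* Take $y\in\mathbb P_{X^*}(x_k)$. By (2.1) and $\|x_k-y\|\le\delta_k$,

$$\|z_{k+1}-y\|^2\le\delta_k^2-\delta_k^2\cos^2\theta\le4D_k^2\cos^2\theta\sin^2\theta=D_{k+1}^2.$$

*Case 2: $\delta_k>2D_k\cos\theta$.* Take $y\in\mathbb P_{X^*}(z_k)$. Inequality (2.1) applies to $y$ under either hypothesis, and $\|x_k-z_k\|\le\|y-z_k\|\le D_k$. Hence

$$\langle e_k,z_k-y\rangle\ge2D_k\cos^2\theta-D_k=D_k\cos2\theta.$$

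It follows that $\|z_{k+1}-y\|^2\le D_k^2-D_k^2\cos^22\theta=D_{k+1}^2$.

The last assertion follows as in Theorem 3.1, because $\sin2\theta=\cos2\gamma\le\exp(-2\gamma^2)$. ∎

## 4. COMPLEXITY OF QUANTIZED QUASI-CONVEX OPTIMIZATION

An *instance* consists of $S$, $f$ and an oracle satisfying Assumptions 1–4 with the given $p,L,\eta,R$. All methods may know these parameters. The hard instances below have $f_*=0$, which may also be known.

We will use the following observation. If $e,g\in\mathbb S$ and $\angle(e,g)\le\alpha$, then

$$\|\cos\alpha\;e-g\|^2\le\cos^2\alpha-2\cos^2\alpha+1=R^2.\tag{4.1}$$

So $\cos\alpha\;e$ is an admissible answer whenever $g$ is a quasi-subgradient.

The next lemma constructs an objective from prescribed answers.

**Lemma 4.1.** *Let $\theta<\pi/2$, let $S$ be finite and $x^*\in S$, and put $d_x:=\|x-x^*\|$. Suppose that unit vectors $e_x$, for $x\in S\setminus\{x^*\}$, satisfy*

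$$\langle e_x,x-y\rangle\ge\cos\theta\,(d_x-d_y)_+\quad\text{for all }y\in S.\tag{4.2}$$

*Then there is an instance with minimizer $x^*$ in which $f(x)=\eta d_x^p$ on $S$ and the answer at each $x\in S\setminus\{x^*\}$ is $\cos\alpha\;e_x$. Assumption 2 holds on all of $\mathbb R^n$, and $f$ is convex if $p\ge1$.*

*Proof.* Fix $x\ne x^*$, and put $\omega:=(x-x^*)/d_x$ and $\psi:=\angle(e_x,\omega)$. Taking $y=x^*$ in (4.2) gives $\psi\le\theta$. We claim that there are $a,b\ge0$ such that $g_x:=ae_x+b\omega$ satisfies

$$a\cos\theta+b=\kappa,\qquad0<\|g_x\|\le1,\qquad\angle(g_x,e_x)\le\alpha.$$

If $\psi\le\alpha$, take $a=0$ and $b=\kappa$. Otherwise, the coefficients $a'=\sin(\psi-\alpha)/\sin\psi$ and $b'=\sin\alpha/\sin\psi$ give a unit vector at angle $\alpha$ from $e_x$. Since $1-\cos\psi\cos\theta\ge\sin\psi\sin\theta$,

$$a'\cos\theta+b'=\cos\alpha\cos\theta+\sin\alpha\,\frac{1-\cos\psi\cos\theta}{\sin\psi}\ge\cos(\theta-\alpha)=\kappa.$$

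Scaling $(a',b')$ down proves the claim.

For $y\in S$ we have $\langle\omega,x-y\rangle\ge d_x-d_y$. Together with (4.2), this gives

$$\langle g_x,x-y\rangle\ge\kappa(d_x-d_y).\tag{4.3}$$

Define

$$F(w):=\max\Big\{\kappa\|w-x^*\|,\ \max_{x\in S\setminus\{x^*\}}\big[\kappa d_x+\langle g_x,w-x\rangle\big]\Big\}.$$

This function is convex and $1$-Lipschitz. By (4.3), $F(y)=\kappa d_y$ on $S$, so $g_x$ is a subgradient of $F$ at $x$. Moreover, $\kappa\|w-x^*\|\le F(w)\le\|w-x^*\|$ for all $w$. The function $f:=LF^p$ has the required properties, by (4.1). ∎

**Remark 4.1.** Let $\pi/6<\theta<\pi/2$ and $\Delta=1$. Let $X\subset\mathbb R^3$ be the triangle whose vertices $a,b,x^*$ are the coordinate vectors, so that $S=X\cap\Lambda=\{a,b,x^*\}$. Let $-e_a$ point from $a$ into the triangle, at angle $\min\{\theta,\pi/3\}$ with the edge $[a,x^*]$. Define $e_b$ symmetrically. Then (4.2) holds.

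For $v>0$, both $a-ve_a$ and its projection onto $X$ are strictly closer to $b$ than to $x^*$. The same holds with $a$ and $b$ exchanged. Hence neither (1.2) nor the iteration $x_{k+1}\in\mathbb P_S(\mathbb P_X(x_k-v_k\tilde g_k))$ of [22] ever leaves $\{a,b\}$, whatever the positive stepsizes.

### 4.1. Optimality of the Linear Rate.

A *projection method* accesses $S$ and $f$ only as follows. In each call it submits a point $w\in\mathbb R^n$. It receives some $x\in\mathbb P_S(w)$, the value $f(x)$ and a noisy quasi-subgradient at $x$. Both methods of Section 3 are of this type. The following proof uses a resisting oracle in the manner of [14].

**Theorem 4.1.** *Let $0<\theta\le\pi/4$, $D>0$ and $n\ge2N+2$. For every deterministic projection method that outputs a point $\hat z\in\mathbb R^n$ after $N$ calls, there is an instance with finite $S$ and $\|x^*\|=D$ such that*

$$\|\hat z-x^*\|\ge D\sin^N2\theta.$$

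*The objective is convex if $p\ge1$.*

*Proof.* Put $D_k:=D\sin^k2\theta$ and $z_0:=0$. For orthonormal vectors $e_0,\dots,e_N$ to be chosen below, define

$$x_k:=z_k+D_ke_k,\qquad z_{k+1}:=z_k-D_k\cos2\theta\;e_k.$$

Let $S:=\{x_0,\dots,x_N\}$ and $x^*:=x_N$. Since $D_k^2=D_k^2\cos^22\theta+D_{k+1}^2$, backward induction on $k$ gives

$$x_j-z_k\in\operatorname{span}\{e_k,\dots,e_N\},\qquad\|x_j-z_k\|=D_k\qquad(j\ge k).\tag{4.4}$$

In particular, $\|x^*\|=D$. For $j>k$ it follows that

$$\langle e_k,x_k-x_j\rangle=2D_k\cos^2\theta,\qquad\|x_k-x_j\|=2D_k\cos\theta.$$

Thus $d_{x_k}=2D_k\cos\theta$ for $k<N$. The triangle inequality gives (4.2) with $x=x_k$, $e_x=e_k$ and $y=x_j$ for $j>k$. For $j<k$, it holds because $\langle e_k,x_k-x_j\rangle=D_k>0$ and $d_{x_k}\le d_{x_j}$.

Lemma 4.1 therefore provides an instance whose answers at $x_k$, for $k<N$, are $\eta(2D_k\cos\theta)^p$ and $\cos\alpha\;e_k$. These do not depend on the later vectors $e_j$.

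When the method submits $w_k$, for $0\le k<N$, choose $e_k$ orthogonal to $w_0,\dots,w_k$ and to the earlier $e_i$. At the end, choose $e_N$ orthogonal to all $w_i$, to the earlier $e_i$ and to $\hat z$. The dimension permits these choices. By (4.4),

$$\|w_k-x_j\|^2=\|w_k-z_k\|^2+D_k^2\quad\text{for all }j\ge k.$$

Hence a point of $\{x_0,\dots,x_k\}$ nearest to $w_k$ belongs to $\mathbb P_S(w_k)$, and we return the one with the least index. All answers are consistent with the final instance, and

$$\|\hat z-x^*\|\ge\langle e_N,x^*-\hat z\rangle=D_N.\qquad\blacksquare$$

For $\theta<\pi/4$, Theorems 3.2 and 4.1 match exactly. They also show that the factor $\gamma^{-2}$ in the linear rate of Theorem 3.1 has the right order for deterministic projection methods.

### 4.2. Complexity Analysis for a Finite $S$.

We now allow the method to know $S$ and to perform unlimited computation. A *value-free method* queries points of $S$ and receives only noisy quasi-subgradients, as the QAQSGM does. The upper bound below follows the centerpoint strategy of [3], with Turán's theorem in place of a Helly-type theorem.

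**Theorem 4.2.** *Let $\theta<\pi/2$ and $A:=A(n,\pi-2\theta)$.*

(i) *For every finite $S\subset\mathbb R^n$, some deterministic value-free method queries $x^*$ within $2A\ln|S|+1$ calls on every instance.*

(ii) *There is a set $S\subset\mathbb R^n$ with $|S|=A$ that has the following property. For every randomized value-free method and every $N$, there is an instance on which $x^*$ is among the first $N$ queries with probability at most $N/A$. The objective is convex if $p\ge1$.*

*Proof.* (i) We maintain a set $T$ of candidates, initially $T=S$. For $x\in T$ and $e\in\mathbb S$, put

$$T(x,e):=\{y\in T\setminus\{x\}:\langle e,x-y\rangle\ge\cos\theta\,\|x-y\|\}.$$

Let $e_x$ maximize $|T(x,e)|$ over $e\in\mathbb S$. Join $x$ and $y$ by an edge if $y\in T(x,e_x)$ and $x\in T(y,e_y)$. For an edge, adding the two defining inequalities gives

$$\langle e_x-e_y,x-y\rangle\ge2\cos\theta\,\|x-y\|.$$

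Thus $\|e_x-e_y\|\ge2\cos\theta$, that is, $\angle(e_x,e_y)\ge\pi-2\theta$. So every clique has at most $A$ vertices.

In the sum $\sum_x|T(x,e_x)|$, an edge is counted twice and any other pair at most once. Lemma 2.3 yields

$$\sum_{x\in T}|T(x,e_x)|\le\frac{|T|^2}2+\Big(1-\frac1A\Big)\frac{|T|^2}2=\Big(1-\frac1{2A}\Big)|T|^2.$$

Hence some $x\in T$ satisfies $|T(x,e)|\le(1-\frac1{2A})|T|$ for every $e\in\mathbb S$. Query this point, and replace $T$ by $T(x,e)$, where $e$ is the normalized answer.

By Lemma 2.1, $x^*$ remains in $T$ until it is queried. After $k$ unsuccessful queries we therefore have $1\le|S|\exp(-k/(2A))$, which proves (i).

(ii) Let $S\subset\mathbb S$ consist of $A$ points with pairwise angles at least $\pi-2\theta$. For $x,y\in S$,

$$\langle x,x-y\rangle=\tfrac12\|x-y\|^2\ge\cos\theta\,\|x-y\|.$$

So (4.2) holds with $e_x=x$, whichever point of $S$ is chosen as $x^*$. In the instance of Lemma 4.1, the answer at $x\ne x^*$ is $\cos\alpha\;x$, which does not depend on $x^*$.

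Fix the random choices of the method. Until it queries $x^*$, it follows a sequence that does not depend on $x^*$. If $x^*$ is uniform on $S$, it lies among the first $N$ terms with probability at most $N/A$. Averaging over the random choices proves (ii). ∎

Lemma 2.2 now gives three regimes. The factor $A$ is bounded independently of $n$ below $\pi/4$, equals $2n$ at $\pi/4$, and is exponential in $n$ above $\pi/4$. In particular, the critical angle still has polynomial query complexity.

**Corollary 4.1.** *Let $S=X\cap\Lambda$ have diameter at most $D$, suppose that Assumptions 1–4 hold, and let $\theta=\pi/4$. Then a deterministic value-free method queries $x^*$ within $4n^2\ln(1+D/\Delta)+1$ calls.*

*Proof.* We have $A=2n$ and $|S|\le(1+D/\Delta)^n$. Apply Theorem 4.2(i). ∎

### 4.3. Complexity Analysis for a Lattice with Function Values.

It remains to show that neither the regular structure of a lattice nor access to function values moves the threshold. As in lower bounds for integer convex optimization [2], we hide the minimizer at a vertex of a cube. Here the objective must also be sharp, and its values must reveal nothing about that vertex.

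**Theorem 4.3.** *Suppose that $\theta>\pi/4$ and $\eta<L$. There is $c>0$, depending only on $\kappa$ and $R$, with the following property. Let $S=X\cap\Lambda$ with $X\supseteq[0,\Delta]^n$. Consider any randomized method that queries points of $\Lambda$ and receives function values and noisy quasi-subgradients.*

*For every $N$, there is an instance with $x^*\in\{0,\Delta\}^n$ on which, with probability at least $1-2N\exp(-cn)$, each of the first $N$ queries $x$ satisfies*

$$\|x-x^*\|\ge\sqrt n\Delta/2\quad\text{and}\quad f(x)-f_*\ge\eta(\sqrt n\Delta/2)^p.$$

*If $R=0$, one may take $c=(1-\sqrt2\kappa)^2/8$, and the objective is then convex for $p\ge1$.*

*Proof.* By scaling, we may assume that $\Delta=1$. Put $m:=(\frac12,\dots,\frac12)$ and $\rho:=\sqrt n/2$. Choose $x^*$ uniformly in $\{0,1\}^n$, and put $w:=x^*-m$. For $y\in\mathbb Z^n$, define

$$r_y:=\|y-m\|\ge\rho,\qquad\hat y:=\frac{y-m}{r_y},\qquad\ell_y:=\sqrt{r_y^2+\rho^2},\qquad t_y:=\frac{\langle\hat y,w\rangle}{\rho}.$$

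For a number $s\in(0,\frac12]$ to be fixed below, call $y$ *typical* if $|t_y|\le s$. By Hoeffding's inequality, a fixed $y$ fails to be typical with probability at most $2\exp(-s^2n/2)$. A typical $y$ satisfies

$$\rho^2\le(1-s)\ell_y^2\le\|y-x^*\|^2\le(1+s)\ell_y^2.\tag{4.5}$$

We will construct a continuous quasi-convex function $F$ with two properties.

(a) $\kappa\|x-x^*\|\le F(x)\le\|x-x^*\|$ for all $x\in\mathbb R^n$.

(b) At every typical $y$, the value $F(y)$ equals a function of $r_y$ that does not depend on $x^*$. Moreover, $\partial^*F(y)$ contains a unit vector within angle $\alpha$ of $\hat y$.

These properties imply the theorem with $f:=LF^p$ and $c:=s^2/2$. Indeed, by (4.1) the oracle may answer $\cos\alpha\;\hat y$ at typical points. Fix the random choices of the method, and run it against the answers described in (b), given at every lattice point. The resulting $N$ queries do not depend on $x^*$. They are all typical with probability at least $1-2N\exp(-cn)$, and in that event the actual run is the same. Now use (4.5) and (a), and average to fix $x^*$.

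*Case 1: $\theta_0>\pi/4$.* This includes the case $R=0$. Put $s:=(1-\sqrt2\kappa)/2$ and

$$F(x):=\max\Big\{\kappa\|x-x^*\|,\ \sup_{y\text{ typical}}\langle\hat y,x-m\rangle-s\rho\Big\}.$$

This function is convex and $1$-Lipschitz, and $F(x^*)=0$. So (a) holds. For typical $y$, (4.5) and $\ell_y\le\sqrt2r_y$ give

$$\kappa\|y-x^*\|\le(1-2s)\sqrt{1+s}\;r_y\le(1-s)r_y\le r_y-s\rho.$$

Hence $F(y)=r_y-s\rho$, and $\hat y$ is a subgradient at $y$. This proves (b).

*Case 2: $0<\theta_0\le\pi/4$.* Since $\theta_0+\alpha>\pi/4$, we can choose $\lambda\in(0,1)$, $\kappa_1$ and $\kappa_2$ such that

$$\pi/4-\theta_0<\arctan\lambda<\alpha,\qquad\kappa<\kappa_1<\kappa_2<\cos(\pi/4-\arctan\lambda).$$

Put $G_y:=y-m-\lambda w$, so that $\|G_y\|\ge(1-\lambda)r_y$. Consider the three quantities

$$\frac{\|y-x^*\|}{\ell_y},\qquad\frac{\langle G_y,y-x^*\rangle}{\|G_y\|\,\ell_y},\qquad\angle(G_y,\hat y).$$

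Each is a function of $\tau:=\rho/r_y$ and $t_y$ alone, and is continuous on $[0,1]\times[-1,1]$. At $t_y=0$, they equal

$$1,\qquad\cos\big(\arctan\tau-\arctan(\lambda\tau)\big),\qquad\arctan(\lambda\tau).$$

The angle $\arctan\tau-\arctan(\lambda\tau)$ has tangent $(1-\lambda)\tau/(1+\lambda\tau^2)$, which increases on $[0,1]$. So this angle is at most $\pi/4-\arctan\lambda$. By uniform continuity, there is $s\in(0,\frac12]$, depending only on $\kappa$ and $R$, such that every typical $y$ satisfies

$$\kappa\|y-x^*\|\le\kappa_1\ell_y,\qquad\langle G_y,y-x^*\rangle\ge\kappa_2\ell_y\|G_y\|,\qquad\angle(G_y,\hat y)\le\alpha.\tag{4.6}$$

Let $\mu:=(1-\lambda)(\kappa_2-\kappa_1)/4$, and define

$$\psi_y(x):=\kappa_1\ell_y\min\Big\{1,\Big(1+\frac{\langle G_y,x-y\rangle}{\mu}\Big)_+\Big\},\qquad F(x):=\max\Big\{\kappa\|x-x^*\|,\ \sup_{y\text{ typical}}\psi_y(x)\Big\}.$$

Each $\psi_y$ is a nondecreasing function of an affine function, so $F$ is quasi-convex.

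To prove (a), note that $\mu\le(\kappa_2-\kappa_1)\ell_y\|G_y\|$, since $\ell_y\ge r_y\ge\frac12$. If $y$ is typical and $\psi_y(x)>0$, then (4.6) gives

$$\langle G_y,x-x^*\rangle>\kappa_2\ell_y\|G_y\|-\mu\ge\kappa_1\ell_y\|G_y\|.$$

Hence $\psi_y(x)\le\kappa_1\ell_y<\|x-x^*\|$, which proves (a). The same inequality shows that only finitely many $\psi_y$ are nonzero on any bounded set. Thus $F$ is continuous.

To prove (b), let $y$ and $y'$ be typical. If $r_{y'}\le r_y$, then $\psi_{y'}(y)\le\kappa_1\ell_y$. If $r_{y'}>r_y$, put $v:=y-y'$. This is a nonzero integer vector, so $2|\langle w,v\rangle|\le\|v\|_1\le\|v\|^2$. Therefore

$$2\langle G_{y'},v\rangle=r_y^2-r_{y'}^2-\|v\|^2-2\lambda\langle w,v\rangle\le-(1-\lambda)\le-2\mu,$$

and $\psi_{y'}(y)=0$. Together with (4.6), this shows that $F(y)=\psi_y(y)=\kappa_1\ell_y$.

Finally, $F(x)<F(y)$ implies $\psi_y(x)<\kappa_1\ell_y$, and hence $\langle G_y,x-y\rangle<0$. So $G_y\in\partial^*F(y)$, and the last inequality in (4.6) completes the proof of (b). ∎

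**Remark 4.2.** The hypothesis $\eta<L$ in Theorem 4.3 is needed. If $\eta=L$, the function values on $S$ give the exact distances to $x^*$, and $n+1$ affinely independent queries locate it at any noise level.

The method of Theorem 4.2(i) is efficient only in its number of queries. We have not determined the exact exponential rate for lattice boxes, or for methods that use function values. We have also not treated non-unique minimizers in the presence of noise.

## REFERENCES

[1] R.F. Barber, W. Ha, Gradient descent with non-convex constraints: local concavity determines convergence, Information and Inference, 7 (2018), 755-806.

[2] A. Basu, Complexity of optimizing over the integers, Mathematical Programming, 200 (2023), 739-780.

[3] A. Basu, T. Oertel, Centerpoints: a link between optimization and convex geometry, SIAM Journal on Optimization, 27 (2017), 866-889.

[4] T. Blumensath, Sampling and reconstructing signals from a union of linear subspaces, IEEE Transactions on Information Theory, 57 (2011), 4660-4671.

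[5] A.Yu. Chirkov, D.V. Gribanov, D.S. Malyshev, P.M. Pardalos, S.I. Veselov, N.Yu. Zolotykh, On the complexity of quasiconvex integer minimization problem, Journal of Global Optimization, 73 (2019), 761-788.

[6] J.H. Conway, N.J.A. Sloane, Sphere Packings, Lattices and Groups, 3rd ed., Springer, New York, 1999.

[7] M. Courbariaux, Y. Bengio, J.-P. David, BinaryConnect: training deep neural networks with binary weights during propagations, Advances in Neural Information Processing Systems, 28 (2015).

[8] D. Davis, D. Drusvyatskiy, K.J. MacPhee, C. Paquette, Subgradient methods for sharp weakly convex functions, Journal of Optimization Theory and Applications, 179 (2018), 962-982.

[9] J.-L. Goffin, On convergence rates of subgradient optimization methods, Mathematical Programming, 13 (1977), 329-347.

[10] Y. Hu, J. Li, C.K.W. Yu, Convergence rates of subgradient methods for quasi-convex optimization problems, Computational Optimization and Applications, 77 (2020), 183-212.

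[11] Y. Hu, X. Yang, C.-K. Sim, Inexact subgradient methods for quasi-convex optimization problems, European Journal of Operational Research, 240 (2015), 315-327.

[12] K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Mathematical Programming, 90 (2001), 1-25.

[13] H. Liu, R.F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, Information and Inference, 9 (2020), 899-933.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time-data tradeoffs for linear inverse problems, IEEE Transactions on Information Theory, 64 (2018), 4129-4158.

[16] B.T. Polyak, Minimization of unsmooth functionals, USSR Computational Mathematics and Mathematical Physics, 9 (1969), 14-29.

[17] M.G. Rabbat, R.D. Nowak, Quantized incremental algorithms for distributed optimization, IEEE Journal on Selected Areas in Communications, 23 (2005), 798-808.

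[18] R.A. Rankin, The closest packing of spherical caps in $n$ dimensions, Proceedings of the Glasgow Mathematical Association, 2 (1955), 139-144.

[19] N.Z. Shor, Minimization Methods for Non-differentiable Functions, Springer-Verlag, New York, 1985.

[20] P. Turán, On an extremal problem in graph theory (in Hungarian), Matematikai és Fizikai Lapok, 48 (1941), 436-452.

[21] S.-A. Xu, H. Li, J. Ma, Y. Cui, Beyond shadow weights: quantization-aware training as quantized-endpoint descent, arXiv:2609.21834, 2026.

[22] C.K.W. Yu, Y. Hu, Inexact quantized quasi-subgradient method for quasi-convex optimization problems, Communications in Optimization Theory, 2025 (2025), Article 12.
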